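# On Generic Bayesian Beliefs in Restricted Models: A Dichotomy and a Converse to Schwartz's Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Freedman and Feldman showed that when every density is admitted as a parameter, the posterior of a generic prior keeps returning to every open set. We ask what happens when the Bayesian admits only a subset Θ of the densities. For an arbitrary $G_\delta$ model and a positive true density, every open set obeys a dichotomy. Either its posterior probability vanishes for *every* full-support prior, or it approaches one infinitely often for a *generic* prior. So one inconsistent full-support prior makes inconsistency generic.

In convex models, the parameters of which the generic Bayesian is recurrently almost certain form exactly a Kullback–Leibler ball about the truth. Its radius has a simple formula and takes every value in $[0,\infty]$. Schwartz's two sufficient conditions turn out to be necessary for generic consistency. In a discounted bandit problem, the lowest mean reward on the ball takes over the role that Feldman found for the lowest possible reward.

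JEL Classification Numbers: C11, C14, D83.

## 1. INTRODUCTION

Two bodies of work describe the long-run behavior of posterior beliefs under a fixed true parameter. The first gives conditions under which a particular prior is consistent. Schwartz (1965) requires uniformly consistent tests and prior mass on Kullback–Leibler neighborhoods of the truth. Berk (1966) treats misspecified models. Refinements are due to Barron (1988), Barron, Schervish and Wasserman (1999), Walker (2004), and Kleijn and Zhao (2019), among others.

The second shows that consistency is atypical. Freedman (1965) proved that on a countably infinite outcome space, a residual set of parameter–prior pairs produces posteriors that concentrate on each nonempty open set infinitely often. Feldman (1990) extended this to densities on a complete separable metric space. He deduced that a generic Bayesian facing two bandit arms ends up ranking them by their worst outcomes. Stinchcombe (n.d.) studies prevalence in place of category, and Huttegger, Walsh and Zaffora Blando (2025) give an effective version of Freedman's theorem.

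These negative results place no restriction on the distribution beyond, at most, the existence of a density. Feldman associates the phenomenon with infinite dimension and recommends restricting the priors. But a modeller usually restricts the *parameter* first, by bounds, by shape or by a mixture structure. Which restrictions remove generic nonconvergence? Can one remove only part of it? And what then replaces the worst outcome in the bandit problem?

Our first answer holds in every model: the generic prior is as bad as the worst full-support prior (Theorem 3.1). The extent of the failure is measured by
$$\kappa(\theta)=\inf_{U}\ \sup_{q\in U}K(\theta,q),$$
where $K$ is Kullback–Leibler divergence and $U$ ranges over the nonempty open subsets of the model. In a convex model, generic beliefs wander over exactly the ball $\{q:K(\theta,q)\le\kappa(\theta)\}$ (Theorem 3.5). The theorems of Freedman and Feldman are the case $\kappa=\infty$. Theorem 3.4 characterizes generic consistency in each of Feldman's two topologies.

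Dimension does not decide the matter. Complete nonconvergence occurs in a one-parameter model. In the infinite-dimensional model of normal mixtures, every full-support prior is consistent if the truth has finite variance, and complete nonconvergence is generic otherwise. For densities between $1/2$ and $3/2$, a generic prior has full Kullback–Leibler support and yet is Hellinger inconsistent at a residual set of truths. This answers negatively a question of Bariletto and Walker (2025, Section 3.1), who ask whether such truths must form a topologically small set.

Several tools are borrowed. Passing from finitely supported priors to a dense $G_\delta$ is Freedman's method. The upper bound in Theorem 3.3(i) is Schwartz's argument, and it is close to the separation criterion of Kleijn and Zhao (2019, Theorem 1.6 and Lemma 3.1). Bariletto and Walker also apply the Hewitt–Savage law to posteriors. To my knowledge the dichotomy, the converse statements and the radius formula are new.

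Section 2 fixes notation. Section 3 contains the results on beliefs, and Sections 4 and 5 apply them to bandits.

## 2. NOTATION AND MATHEMATICAL PRELIMINARIES

### 2.1. *Models, Priors and Posteriors*

Let $Z$ be a complete separable metric space with a σ-finite Borel measure $\nu$. Let $\Lambda$ be the set of probability densities with respect to $\nu$, and $\Lambda_+$ the subset of those that are positive a.e. We identify a density with its measure and fix a jointly measurable version of $(q,z)\mapsto q(z)$.

The $L^1$ metric $d$ generates the topology $\mathcal T_1$, and $\mathcal T_w$ is the topology of weak convergence. Topological terms refer to $\mathcal T_1$ unless we say otherwise. Product densities satisfy
$$\|p^n-q^n\|_1\le n\,d(p,q).\tag{2.1}$$

A *model* is a $G_\delta$ set $\Theta\subset\Lambda$, for instance a closed set, that meets $\Lambda_+$. Open balls in $\Theta$ are written $N(q,\delta)$. The space $P(\Theta)$ of priors carries the weak topology. This topology is Polish and is generated by the dual bounded Lipschitz metric $\beta$ (Dudley (1989, Chapter 11)).

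A property is *generic* if it holds on a residual set. The set $S$ of full-support priors is a dense $G_\delta$. Finitely supported priors with atoms in any given dense subset of $\Theta$ are dense in $P(\Theta)$.

For a finite measure $\sigma$ on $\Theta$, put $m_n(\sigma)=\int q^n\,\sigma(dq)$, and write $\sigma|_A$ for the restriction of $\sigma$ to $A$. The posterior after $Z_1,\dots,Z_n$ is
$$\sigma_n(A)=\frac{m_n(\sigma|_A)}{m_n(\sigma)}(Z_1,\dots,Z_n),$$
with $\sigma_n=0$ if the denominator vanishes. We note that
$$m_n(\sigma)>0\ \text{ a.e. whenever supp }\sigma\text{ meets }\Lambda_+.\tag{2.2}$$
Indeed, the zero set of $m_n(\sigma)$ is $q^n$-null for $\sigma$-almost every $q$, and so by (2.1) for every $q$ in the support.

### 2.2. *A Brief Review of Kullback–Leibler Divergence*

Let $K(\lambda,q)=\int\lambda\log(\lambda/q)\,d\nu\in[0,\infty]$. The Donsker–Varadhan formula is
$$K(\lambda,q)=\sup\Big\{\int f\,d\lambda-\log\int e^f\,dq:\ f\text{ bounded and measurable}\Big\}.\tag{2.3}$$
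Thus $K(\lambda,\cdot)$ is convex and lower semicontinuous. Pinsker's inequality is $d(\lambda,q)^2\le2K(\lambda,q)$. For $0<t<1$,
$$q\ge tp\ \Longrightarrow\ K(\lambda,q)\le K(\lambda,p)+\log(1/t),\tag{2.4}$$
$$\lambda\ge t\lambda'\ \Longrightarrow\ K(\lambda,q)\ge tK(\lambda',q)-\log2.\tag{2.5}$$
For (2.5), write $\lambda=t\lambda'+(1-t)\lambda''$. Then $tK(\lambda',q)+(1-t)K(\lambda'',q)$ equals $K(\lambda,q)+tK(\lambda',\lambda)+(1-t)K(\lambda'',\lambda)$, and the last two terms total at most $\log 2$.

## 3. GENERIC POSTERIORS IN AN ARBITRARY MODEL

### 3.1. *Assumptions and Results*

The observations $Z_1,Z_2,\dots$ are i.i.d. with density $\lambda\in\Lambda_+$, which need not belong to $\Theta$. Their law is $P=P_\lambda$, and $E$ and "a.s." refer to this law. When the truth belongs to $\Theta$ we call it $\theta$. For $\mathcal T=\mathcal T_1$ or $\mathcal T_w$, a prior $\mu$ is *$\mathcal T$-consistent* at $\theta$ if $\mu_n(U)\to1$ a.s. for every $\mathcal T$-open $U\ni\theta$.

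Call an open set $G\subset\Theta$

- *transient* if $\mu_n(G)\to0$ a.s. for every $\mu\in S$;
- *recurrent* if $\limsup_n\mu_n(G)=1$ a.s. for generic $\mu$.

No set is both, because $S$ is residual.

**THEOREM 3.1.** *Every open subset of $\Theta$ is transient or recurrent.*

**COROLLARY 3.2.** *Let the truth be $\theta\in\Theta\cap\Lambda_+$. Either every $\mu\in S$ is $\mathcal T$-consistent at $\theta$, or $\theta$ has a $\mathcal T$-neighborhood $U$ such that $\liminf_n\mu_n(U)=0$ a.s. for generic $\mu$.*

To tell the two cases apart we compare two numbers. Write $K(q)$ for $K(\lambda,q)$, and let
$$\kappa=\kappa(\lambda)=\inf\Big\{\sup_{q\in U}K(q):\ U\subset\Theta\text{ nonempty and open}\Big\}.$$
Equivalently, $\kappa$ is the infimum of those $c$ for which the closed set $\{K\le c\}$ is of second category. It is the category analogue of the essential infimum in Berk's theorem. If $c<\kappa$, then $\{K>c\}$ is dense.

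A *bet against* a set $G\subset\Theta$ is a bounded measurable $h:Z^k\to[0,\infty)$, for some $k$, such that $\int h\,dq^k\le1$ for all $q\in G$. (Such functions are the e-variables of Grünwald, de Heide and Koolen (2024).) The best growth rate of a bet is
$$J(G)=\sup_{k,\,h}\ k^{-1}E\log h(Z_1,\dots,Z_k).$$

**THEOREM 3.3.** *Let $G\subset\Theta$ be nonempty and open.*

*(i) If $J(G)>\kappa$, then $G$ is transient. In fact $\limsup_n n^{-1}\log\mu_n(G)\le\kappa-J(G)$ a.s. for every $\mu\in S$, with equality for generic $\mu$.*

*(ii) If $J(G)<\kappa$, or more generally if $\{K>J(G)\}$ is dense, then $G$ is recurrent.*

The hypothesis of the next theorem holds in every convex model with more than one point.

**THEOREM 3.4.** *Let the truth be $\theta\in\Theta\cap\Lambda_+$, and suppose that $\inf\{K(\theta,q):q\in\Theta,\ q\ne\theta\}=0$. The following are equivalent.*

*(a) Every $\mu\in S$ is $\mathcal T$-consistent at $\theta$.*

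*(b) The priors that are $\mathcal T$-consistent at $\theta$ form a set of second category.*

*(c) $\kappa(\theta)=0$, and for each $\mathcal T$-neighborhood $U$ of $\theta$ there are uniformly consistent tests of $\theta$ against $\Theta\setminus U$.*

For $\mathcal T_w$ the tests always exist, by Chebyshev's inequality. The condition $\kappa(\theta)=0$ says that every $\mu\in S$ charges every set $\{K<\varepsilon\}$. So (c) ⇒ (a) is Schwartz's theorem, and the new content is the converse.

**THEOREM 3.5.** *Let $\Theta$ be convex with more than one point, let the truth be $\theta\in\Theta\cap\Lambda_+$, and put*
$$D=\{q\in\Theta:K(\theta,q)\le\kappa(\theta)\}.$$

*(i) For every $\mu\in S$, a.s. every cluster point of $\{\mu_n\}$ in $P(\Theta)$ is carried by $D$.*

*(ii) For generic $\mu$, $\limsup_nE\mu_n(G)=1$ for every open $G$ that meets $D$, and a.s.*
$$\{q\in\Theta:\delta_q\text{ is a cluster point of }\{\mu_n\}\}=D.$$

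**COROLLARY 3.6.** *Suppose $\Theta$ is convex and $\kappa(\theta_0)=\infty$ for some $\theta_0\in\Theta$. Then for a residual set of pairs $(\theta,\mu)\in\Theta\times P(\Theta)$, $\limsup_nE_\theta\mu_n(G)=1$ for every nonempty open $G$.*

Feldman's Theorem 3.10 is the case $\Theta=\Lambda$ with $\nu$ of infinite support. There $\Lambda\setminus\Lambda_+$ is dense, so $\kappa=\infty$ on $\Lambda_+$.

### 3.2. *Proof of the Dichotomy*

We begin with a continuity property, which holds for all $\lambda\in\Lambda$.

**PROPOSITION 3.7.** *For any countable family of dates $n_i$, open sets $G_i$ and numbers $c_i\ge0$, the function*
$$(\lambda,\mu)\mapsto P_\lambda\big(\mu_{n_i}(G_i)>c_i\text{ for some }i\big)$$
*is lower semicontinuous on $\Lambda\times P(\Theta)$. Consequently, for $G$ open and $c_n\ge 0$, each of the following conditions defines a $G_\delta$ set of pairs:*

- *$\mu_n(G)>c_n$ infinitely often, a.s.;*
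- *$\limsup_n\mu_n(G)=1$ a.s.;*
- *$\limsup_nE\mu_n(G)=1$.*

*Proof.* The proof is in the Appendix. ■

Put $L_n(\sigma)=(m_n(\sigma)/\lambda^n)(Z_1,\dots,Z_n)$. Ratios of these quantities are read with $0/0=0$ and $x/0=\infty$ for $x>0$.

The argument has two steps. If $G$ is not recurrent, a category argument shows that the likelihood of any measure on $G$ stays bounded relative to that of finitely many small balls outside $G$. The next lemma improves "bounded" to "vanishing."

**LEMMA 3.8.** *Let $q,p_1,\dots,p_r\in\Theta$, with $q\neq p_i$ for all $i$. There is $\delta>0$ such that, for all finite measures $\sigma$ carried by $N(q,\delta)$ and $\rho$ carried by $\bigcup_iN(p_i,\delta)$,*
$$\limsup_n\ L_n(\sigma)/L_n(\rho)\in\{0,\infty\}\quad\text{a.s.}$$

*Proof.* Let $\eta=1/12$. By the law of large numbers there are $k$ and $A\subset Z^k$ with $q^k(A)>1-\eta$ and $p_i^k(A)<\eta$ for all $i$. Put $\delta=\eta/k$. Since $q^k\ll\lambda^k$, there is $c>0$ such that $q^k(H)>1/2$ implies $\lambda^k(H)\ge c$.

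Let $R_n=L_n(\sigma)/L_n(\rho)$, and let $\mathcal F_n$ be generated by $Z_1,\dots,Z_n$. On the event $\{0<R_n<\infty\}$, put $f=m_k(\sigma_n)$ and $g=m_k(\rho_n)$. Then
$$R_{n+k}=R_n\cdot(f/g)(Z_{n+1},\dots,Z_{n+k}).$$
By (2.1), $\|f-q^k\|_1\le\eta$ and $\int_Ag\le2\eta$. For $H=\{f>2g\}$ this gives
$$q^k(A\setminus H)\le\eta+\int_{A\setminus H}f\le5\eta.$$
Hence $q^k(H)>1/2$, and $P(R_{n+k}>2R_n\mid\mathcal F_n)\ge c$.

Fix a rational $a>0$, and let $F_N$ be the event that $R_n>2a$ for some $n\ge N$. If $n\ge N$ and $R_n>a$, then $P(F_N\mid\mathcal F_n)\ge c$. By Lévy's zero–one law, this conditional probability tends a.s. to the indicator of $F_N$. So a.s., if $R_n>a$ infinitely often, then $R_n>2a$ infinitely often. This excludes a finite positive limit superior. ■

*Proof of THEOREM 3.1.* Suppose $G$ is nonempty and not recurrent. For $j\ge2$ let
$$O_j=\big\{\mu:\ P(\mu_n(G)>1-1/j\text{ for some }n\ge j)>1-1/j\big\}.$$
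These sets are open. Their intersection is the set of priors with $\limsup_n\mu_n(G)=1$ a.s. So some $O_j$ misses a nonempty open set $W$. For each $\mu'\in W$, with probability at least $1/j$,
$$L_n(\mu'|_G)\le(j-1)\,L_n(\mu'|_{\Theta\setminus G})\quad\text{for all }n\ge j.\tag{3.1}$$
The boundary of $G$ is nowhere dense, so $W$ contains a finitely supported $\gamma$ with no atom on that boundary. Let $p_1,\dots,p_r$, $r\ge0$, be the atoms of $\gamma$ outside $\bar G$.

Now fix any $\mu\in S$. Let $\rho^\delta$ be the restriction of $\mu$ to $\bigcup_iN(p_i,\delta)$. Obtain $\gamma^\delta$ from $\gamma$ by replacing each $\delta_{p_i}$ with $\mu(\cdot\mid N(p_i,\delta))$. There are $\delta_0,\varepsilon>0$ such that, for all $\delta\le\delta_0$ and all priors $\sigma$ carried by $G$, the balls $N(p_i,\delta)$ miss $G$ and
$$\mu'=(1-\varepsilon)\gamma^\delta+\varepsilon\sigma\in W.$$
Here $\mu'|_G\ge\varepsilon\sigma$, and $\mu'|_{\Theta\setminus G}$ is at most a constant multiple of $\rho^\delta$. So (3.1) shows that, with positive probability,
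$$\limsup_n\ L_n(\sigma)/L_n(\rho^\delta)<\infty.\tag{3.2}$$
This event is invariant under finite permutations of the observations. By the Hewitt–Savage law, (3.2) holds a.s., for each $\delta\le\delta_0$ and each finite measure $\sigma$ carried by $G$.

For each $q\in G$ choose $\delta(q)\le\delta_0$ as in Lemma 3.8. By separability, $G$ has a countable Borel partition into sets $G_l\subset N(q_l,\delta(q_l))$ with $q_l\in G$. Apply Lemma 3.8 and (3.2) to $\mu|_{G_l}$ and $\rho^{\delta(q_l)}$. The ratio tends to zero, and $\rho^{\delta(q_l)}\le\mu$, so
$$\mu_n(G_l)\to0\quad\text{a.s. for each }l.$$

It remains to sum over $l$. Choose positive numbers $w_l\uparrow\infty$ with $\sum_lw_l\,\mu(G_l)<\infty$. Applying (3.2) to $\sigma=\sum_lw_l\,\mu|_{G_l}$ shows that
$$C=\limsup_n\sum_lw_l\,\mu_n(G_l)<\infty\quad\text{a.s.}$$
For every $l_0$ the sets $G_l$ with $l<l_0$ contribute nothing in the limit, so $\limsup_n\mu_n(G)\le C/w_{l_0}$. Hence $\mu_n(G)\to0$ a.s. ■

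*Proof of COROLLARY 3.2.* Fix a metric for $\mathcal T$, and let $V_j$ be the set of $q\in\Theta$ at distance more than $1/j$ from $\theta$. Each $V_j$ is open in $\mathcal T_1$. If all the $V_j$ are transient, the first alternative holds. Otherwise one of them is recurrent, and we take $U$ to be its complement. ■

### 3.3. *Proof of the Remaining Results*

**LEMMA 3.9.** *The function $J$ is nonnegative and decreases as $G$ grows. Moreover:*

*(i) $J(G)\le K(q)$ for every $q\in G$.*

*(ii) If $K(q)>c$, then $q$ has an open neighborhood $G$ with $J(G)\ge c$.*

*(iii) $J(G)>0$ if and only if there are uniformly consistent tests of $\lambda$ against $G$, that is, measurable $\varphi_n:Z^n\to[0,1]$ with $E\varphi_n\to1$ and $\sup_{q\in G}\int\varphi_n\,dq^n\to0$.*

*Proof.* The first sentence follows from the definition, since $h=1$ is a bet.

(i) For a bet $h$, apply (2.3) on $Z^k$ to $\log(h+\varepsilon)$ and let $\varepsilon\to0$.

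(ii) By (2.3), after adding a constant to $f$, there is a bounded $f$ with $\int f\,d\lambda=c$ and $\int e^f\,dq<1$. Take $G=\{p:\int e^f\,dp<1\}$ and $h=e^f$.

(iii) If a bet has $E\log h>0$, then $Eh>1$. Average $h$ over successive blocks and compare the average with a threshold in $(1,Eh)$. Chebyshev's inequality gives uniform consistency. Conversely, choose $k$ with $E\varphi_k>s=\sup_G\int\varphi_k\,dq^k$. For small $t>0$, $h=1+t(\varphi_k-s)$ is a bet with $E\log h>0$. ■

By the strong law, for each $q$,
$$n^{-1}\log L_n(\delta_q)\to-K(q)\quad\text{a.s.}\tag{3.3}$$
This includes the case $K(q)=\infty$. The next two lemmas give the corresponding bounds for mixtures.

**LEMMA 3.10.** *For every $\mu\in S$, $\liminf_nn^{-1}\log L_n(\mu)\ge-\kappa$ a.s.*

*Proof.* Let $\kappa<c<\infty$. Choose a nonempty open $U$ on which $K\le c$, and put $\rho=\mu(\cdot\mid U)$. By Jensen's inequality,
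$$\log L_n(\mu)\ge\log\mu(U)+\sum_{i\le n}\int\log(q/\lambda)(Z_i)\,\rho(dq).$$
The summands are i.i.d. with mean $-\int K\,d\rho\ge-c$. Apply the strong law and let $c\downarrow\kappa$. ■

**LEMMA 3.11.** *Let $G$ be nonempty and open. Every prior $\sigma$ carried by $G$ satisfies*
$$\limsup_nn^{-1}\log L_n(\sigma)\le-J(G)\quad\text{a.s.},$$
*and some prior $\sigma^*$ carried by $G$ attains equality a.s.*

*Proof.* Let $h$ be a bet on $Z^k$ with $E\log h>-\infty$. Let $H_n$ be the product of its values on the first $\lfloor n/k\rfloor$ blocks of observations. Then $E[H_nL_n(\sigma)]\le1$. By Markov's inequality and the Borel–Cantelli lemma, a.s. $H_nL_n(\sigma)\le n^2$ for large $n$. Since $n^{-1}\log H_n\to k^{-1}E\log h$, the inequality follows.

For equality we may assume $J=J(G)<\infty$. Fix $c>J$. Let $\sigma$ range over finitely supported priors on $G$, let $\varphi$ range over measurable maps $Z^n\to[0,1]$, and put
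$$v_n=\sup_\sigma E\min\{1,e^{cn}L_n(\sigma)\}=\sup_\sigma\min_\varphi E\big[1-\varphi+e^{cn}\varphi L_n(\sigma)\big].$$
The last expectation is affine in each argument and weak\* continuous in $\varphi$. The maps $\varphi$ form a weak\* compact convex subset of $L^\infty(\lambda^n)$. Under these conditions the minimax theorem (Sion (1958)) permits the exchange of supremum and minimum. So there is $\varphi$ with
$$E(1-\varphi)+e^{cn}\int\varphi\,dq^n\le v_n\le1\quad\text{for all }q\in G.$$
Then $h=(1+e^{cn}\varphi)/2$ is a bet against $G$. By concavity, $\log h\ge cn\varphi-\log2$. Therefore $nJ\ge cn(1-v_n)-\log2$, and so $\liminf_nv_n\ge1-J/c>0$.

It follows that there are $\eta>0$ and priors $\sigma^{c,n}$ on $G$ such that $P(L_n(\sigma^{c,n})\ge\eta e^{-cn})\ge\eta$ for all large $n$. With probability at least $\eta$, infinitely many of these events occur. Put $c_j=J+1/j$ and
$$\sigma^*=\sum_{j,n\ge1}\frac{2^{-j}}{n(n+1)}\,\sigma^{c_j,n}.$$
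For each $j$, $\limsup_nn^{-1}\log L_n(\sigma^*)\ge-c_j$ with positive probability. By the Hewitt–Savage law this limit superior is a.s. constant, so it equals $-J$. ■

*Proof of THEOREM 3.3.* Consider priors
$$\mu=(1-t)\gamma+t\sigma^*,\qquad0<t<1,\tag{3.4}$$
where $\gamma$ is finitely supported in a specified dense set. These priors are dense in $P(\Theta)$.

(i) The inequality follows from Lemmas 3.10 and 3.11. For equality assume $J(G)<\infty$. Fix $\varepsilon>0$ and take the atoms of $\gamma$ in $\{K>\kappa-\varepsilon\}$. By (3.3) and Lemma 3.11, the prior (3.4) has $\limsup_nn^{-1}\log L_n(\mu)\le\varepsilon-\kappa$. Hence a.s., for infinitely many $n$,
$$\mu_n(G)\ge tL_n(\sigma^*)/L_n(\mu)>e^{n(\kappa-J(G)-2\varepsilon)}.$$
The priors for which $\mu_n(G)$ a.s. exceeds this bound infinitely often therefore form a dense $G_\delta$. Intersect these sets over rational $\varepsilon>0$.

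(ii) Take the atoms of $\gamma$ in $\{K>J(G)\}$. By (3.3) and Lemma 3.11, $\limsup_nL_n(\sigma^*)/L_n(\gamma)=\infty$ a.s. So the priors (3.4) satisfy $\limsup_n\mu_n(G)=1$ a.s., and this $G_\delta$ condition is generic. ■

*Proof of THEOREM 3.4.* Corollary 3.2 shows that (a) and (b) are equivalent. Let $V_j$ be as in its proof. Then (a) says that every $V_j$ is transient. By Lemma 3.9(iii), (c) says that $\kappa=0$ and $J(V_j)>0$ for all $j$. So (c) implies (a) by Theorem 3.3(i).

Assume (a). If $\kappa>0$, choose $q\ne\theta$ with $K(q)<\kappa$, and $j$ with $q\in V_j$. Then $J(V_j)<\kappa$, so $V_j$ is recurrent, a contradiction. Next, Pinsker's inequality shows that $\theta$ is not isolated, so $\{K>0\}=\Theta\setminus\{\theta\}$ is dense. If $J(V_j)=0$, Theorem 3.3(ii) again makes $V_j$ recurrent. Hence (c) holds. ■

*Proof of THEOREM 3.5.* (i) By Lemma 3.9(ii) and Theorem 3.3(i), each $q\notin D$ has a transient neighborhood. Countably many of these cover $\Theta\setminus D$. By the portmanteau theorem, a.s. every cluster point gives each of them mass zero.

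(ii) Let $G$ be open and contain $q_0\in D$. We claim that $\{K>K(q)\}$ is dense for some $q\in G$. If $\kappa=0$, then $q_0=\theta$, and $q=\theta$ works. Otherwise let $q=(1-t)q_0+t\theta$, with $t>0$ small enough that $q\in G$. Then $K(q)<\kappa$, by convexity if $\kappa<\infty$ and by (2.4) if $\kappa=\infty$. This proves the claim.

Finitely supported priors with one atom at $q$ and all others in $\{K>K(q)\}$ are dense. By (3.3) they satisfy $\mu_n(G)\to1$ a.s. Hence the $G_\delta$ condition $\limsup_nE\mu_n(G)=1$ is generic. By Fatou's lemma it implies $\limsup_n\mu_n(G)=1$ a.s.

Apply this to all members of a countable base that meet $D$. For generic $\mu$, a.s. every $\delta_q$ with $q\in D$ is then a cluster point. Part (i) gives the reverse inclusion. ■

*Proof of COROLLARY 3.6.* Using a countable base, Proposition 3.7 shows that the pairs in question form a $G_\delta$. Fix $\theta_+\in\Theta\cap\Lambda_+$. The densities $(1-2t)\theta+t\theta_0+t\theta_+$, with $\theta\in\Theta$ and $0<t<1/2$, are positive and dense in $\Theta$. By (2.5) each has $\kappa=\infty$. By Theorem 3.5(ii), the $G_\delta$ is dense. ■

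### 3.4. *Four Examples*

**EXAMPLE 1 (Normal mixtures).** Let $\Theta=\{\phi*F:F\in P(\mathbf R)\}$, where $\phi$ is the standard normal density. *If $\theta\in\Theta$ has finite variance, every $\mu\in S$ is $\mathcal T_1$-consistent at $\theta$. Otherwise every nonempty open set is recurrent.*

By the theorems of Scheffé and Lévy, $\Theta$ is closed and $F\mapsto\phi*F$ is a homeomorphism for both topologies. In particular $\mathcal T_1=\mathcal T_w$ on $\Theta$.

If $F_l\Rightarrow F$, tightness gives $a$ such that $\frac12\phi(|z|+a)\le\phi*F_l(z)\le1$ for all $l$ and $z$. When $\theta$ has finite variance, dominated convergence then makes $K(\theta,\cdot)$ continuous. So $\kappa=0$ and Theorem 3.4 applies.

When the variance is infinite, take $q=\phi*F$ with $F$ of compact support. Such $q$ are dense, and $\int e^{z^2/4}\,dq<\infty$. Applying (2.3) to truncations of $z^2/4$ gives $K(\theta,q)=\infty$. So $\kappa=\infty$ and Theorem 3.5 applies.

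**EXAMPLE 2 (The two topologies disagree).** Let $\Theta$ consist of the Lebesgue densities on $[0,1]$ with $\frac12\le q\le\frac32$. Let $X$ consist of those taking only the values $\frac12$ and $\frac32$. It is closed and nowhere dense in $\Theta$. Here
$$K(\theta,q)\le\int(\theta-q)^2/q\le2d(\theta,q).$$
So every $\mu\in S$ has all of $\Theta$ as its Kullback–Leibler support, and is $\mathcal T_w$-consistent at every $\theta$.

If $\theta\in X$, then $d(q,\theta)=\int s\,(q-\theta)$ for a fixed function $s$ with values $\pm1$. Uniformly consistent tests therefore exist, and every $\mu\in S$ is $\mathcal T_1$-consistent at $\theta$.

For arbitrary $\theta$, choose $q_l\in X$ with the same mass as $\theta$ on each dyadic interval of length $2^{-l}$. For each $k$ the densities $q_l^k$ are uniformly bounded, and they eventually give any dyadic cube the same mass as $\theta^k$. Hence $\int h\,dq_l^k\to Eh$ for every bounded measurable $h$. Every bet against $X$ thus has $Eh\le1$, so $J(X)=0$. By Theorem 3.3(ii), each open $\varepsilon$-neighborhood $X^\varepsilon$ of $X$ is recurrent. *So at every $\theta\notin X$ the generic prior is $\mathcal T_1$-inconsistent.*

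The pairs $(\theta,\mu)$ with $\theta\notin X$ and $\limsup_n\mu_n(X^\varepsilon)=1$ a.s. for all $\varepsilon$ form a dense $G_\delta$. By the Kuratowski–Ulam theorem (Oxtoby (1980, Chapter 15)), a generic prior is $\mathcal T_1$-inconsistent, equivalently Hellinger inconsistent, at a residual set of $\theta\in\Theta$. The use of rapidly oscillating densities comes from Barron's counterexample (Barron, Schervish and Wasserman (1999)). That example fails at only one member of its model (Bariletto and Walker (2025, Lemma 3)).

**EXAMPLE 3 (One parameter suffices).** Let $\mathbf T=\mathbf R/2\pi\mathbf Z$ and $Z=\{0,1,\dots\}\times\mathbf T$. For $t\in\mathbf T$ put
$$q_t(k,x)=2^{-k-1}C_k\exp\{2^k\cos(2^k(x-t))\},$$
where $C_k$ normalizes the exponential as a density in $x$. The map $t\mapsto q_t$ is continuous and injective, so this model is a circle. Direct calculation gives
$$K(q_s,q_t)=\tfrac12\sum_kA_k\big(1-\cos(2^k(t-s))\big).$$
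Here $A_k$ is the mean of $\cos y$ under the density proportional to $\exp(2^k\cos y)$, and $A_k\ge A_0>0$.

The sum is finite when $(t-s)/2\pi$ is a dyadic rational. It is infinite when $(t-s)/2\pi$ is $\frac13$ plus a dyadic rational. Both cases are dense. So $\kappa=\infty$, while $J(G)<\infty$ for every nonempty open $G$. *At every truth in this model, every nonempty open set is recurrent.*

**EXAMPLE 4 (Every radius occurs).** Fix $C\in(0,\infty)$. With probability $\frac12$ the observation is a toss of a coin with bias $p\in[0,1]$. Otherwise it is a draw from a density $g$ on $[0,1]$ satisfying $-\int\log g\le C$. The pairs $(p,g)$ form a closed convex model. Let the truth have bias $p_0\in(0,1)$ and uniform $g$. Writing $\mathrm{kl}$ for the divergence between coins,
$$2K(p,g)=\mathrm{kl}(p_0,p)-\int\log g.$$

The densities with $-\int\log g=C$ are dense among the admissible ones. To see this, scale $g$ down on a short interval and renormalize, until the constraint binds. Hence $\kappa\ge C/2$. The open sets $\{|p-p_0|<\varepsilon\}$ give $\kappa\le C/2$.

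*The generic Bayesian therefore becomes almost certain, infinitely often, of values near each bias $p$ with $\mathrm{kl}(p_0,p)\le C$, and of no others.* The ball $D$ is nowhere dense in this example.

## 4. AN APPLICATION: DISCOUNTED BANDITS WITH RESTRICTED ARMS

### 4.1. *Specification*

There are two arms, $k=1,2$, which produce independent i.i.d. sequences of outcomes. Arm $k$ has its own outcome space, a closed convex model $\Theta_k$, a positive true density $\theta_k\in\Theta_k$, and a bounded measurable reward $r_k$. We assume that the mean reward $u_k(q)=\int r_k\,dq$ is not constant on $\Theta_k$. The agent has a product prior and a discount factor $\alpha\in[0,1)$.

Let $D_k$ be the ball of Theorem 3.5 for arm $k$, and define
$$a_k=\inf_{\Theta_k}u_k,\qquad b_k=\inf_{D_k}u_k,\qquad c_k=\sup_{D_k}u_k.$$
In Feldman's setting $D_k=\Theta_k$ is the set of all densities, so $a_k=b_k=\operatorname{ess\,inf}r_k$. At the other extreme, if $\kappa(\theta_k)=0$, then $b_k=c_k=u_k(\theta_k)$.

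### 4.2. *The Gittins Index*

We drop the subscript when only one arm is involved. The Gittins index of a belief $\mu$, in units of reward per period, is
$$M(\mu)=\sup_{\tau\ge1}\frac{\mathbb E_\mu\sum_{t=0}^{\tau-1}\alpha^t\,r(Z_{t+1})}{\mathbb E_\mu\sum_{t=0}^{\tau-1}\alpha^t},$$
where $\mathbb E_\mu$ is subjective expectation and $\tau$ is a stopping time. It is optimal always to pull an arm of largest current index (Gittins and Jones (1974), Whittle (1982)). We assume that the agent does so, breaking ties in any way.

For every real $x$,
$$\int u\,d\mu\ \le\ M(\mu)\ \le\ x+\frac1{1-\alpha}\int(u-x)^+\,d\mu.\tag{4.1}$$
The lower bound comes from $\tau=1$. For the upper bound, the ratio defining $M$ equals $\int uT\,d\mu\big/\int T\,d\mu$, where $T(q)=E_q\sum_{t<\tau}\alpha^t$ lies between $1$ and $1/(1-\alpha)$.

## 5. GENERIC LIMIT THEOREMS

### 5.1. *The Range of the Index*

The first lemma uses the predictive martingale method of Walker (2004).

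**LEMMA 5.1.** *The set $\{u<x\}$ is transient for every $x<b$, and $\{u>x\}$ is transient for every $x>c$.*

*Proof.* By symmetry we treat only $G=\{u<x\}$. We may assume that $G$ is nonempty, which forces $\kappa<\infty$. Choose $x'\in(x,b)$ and let $\kappa'=\inf\{K(q):q\in\Theta,\ u(q)\le x'\}$.

We first show that $\kappa'>\kappa$. If $\kappa=0$, this follows from Pinsker's inequality, since $b=u(\theta)$. Otherwise choose $s\in(0,1)$ with $(1-s)x'+su(\theta)<b$. If $u(q)\le x'$, then $(1-s)q+s\theta\notin D$, and so $(1-s)K(q)>\kappa$. Thus $\kappa'\ge\kappa/(1-s)$.

Choose $t\in(0,1)$ so small that $(1-t)x+tu(\theta)\le x'$ and $\kappa'+\log(1-t)>\kappa$. Let $\mu\in S$ and $\sigma=\mu(\cdot\mid G)$. By convexity $G$ meets $\Lambda_+$, so (2.2) applies to $\sigma$.

The predictive density $f_i=m_1(\sigma_{i-1})$ belongs to the closed convex set $\Theta\cap\{u\le x\}$. Hence $g_i=(1-t)f_i+t\theta$ has $K(g_i)\ge\kappa'$. Put $\xi_i=\log(g_i/\theta)(Z_i)$. Then
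$$\log L_n(\sigma)=\sum_{i\le n}\log(f_i/\theta)(Z_i)\le\sum_{i\le n}\xi_i-n\log(1-t).$$
The conditional mean of $\xi_i$ given the past is at most $-\kappa'$. The second moments of the $\xi_i$ are uniformly bounded, because $\xi_i\ge\log t$ and $Ee^{\xi_i}=1$. The strong law for martingales gives $\limsup_nn^{-1}\log L_n(\sigma)<-\kappa$. Lemma 3.10 completes the proof. ■

**PROPOSITION 5.2.** *For every $\mu\in S$, a.s. all cluster points of $\{M(\mu_n)\}$ lie in $[b,c]$. For generic $\mu$, a.s. they fill $[b,c]$.*

*Proof.* The first assertion follows from Lemma 5.1 and (4.1). Also by (4.1), $M(\mu_n)\to u(q)$ along any subsequence on which $\mu_n\Rightarrow\delta_q$. Now apply Theorem 3.5(ii), noting that $u(D)$ is an interval with closure $[b,c]$. ■

**LEMMA 5.3.** *(i) For every $\mu\in S$, a.s. $M(\mu_n)>a$ for all $n$.*

*(ii) If $a<b$ and $D$ is nowhere dense, then $\inf_nM(\mu_n)<b$ a.s. for generic $\mu$.*

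*Proof.* (i) The nonempty open set $\{u>a\}$ meets $\Lambda_+$. By (2.2) its posterior probability stays positive. Apply (4.1).

(ii) For each rational $x<b$, (4.1) supplies $\varepsilon_x\in(0,1)$ such that $\mu_n(\{u<x\})>1-\varepsilon_x$ implies $M(\mu_n)<b$. By Proposition 3.7, the priors for which a.s. this event occurs for some $n$ and $x$ form a $G_\delta$. We show that it is dense.

Let $\gamma$ be finitely supported outside $D$. Such priors are dense. Choose $t\in(0,1)$ with $K>\kappa-\log(1-t)$ at every atom of $\gamma$. Choose $q'\in\Theta$ with $u(q')<b$. Then choose $q_0\in D$ with $u(q_0)$ so close to $b$ that $q=(1-t)q_0+tq'$ has $u(q)<b$.

By (2.4), $K(q)\le\kappa-\log(1-t)$. So if an arbitrarily small atom at $q$ is mixed into $\gamma$, (3.3) shows that the posterior converges a.s. to $\delta_q$. ■

### 5.2. *Generic Play*

**PROPOSITION 5.4.** *There are residual subsets of $P(\Theta_1)$ and $P(\Theta_2)$ such that, for priors in these sets, the following statements hold a.s.*

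*(i) If $b_1\le a_2$, arm 2 is pulled infinitely often. The same holds with the arms interchanged.*

*(ii) If $b_1\ne b_2$, or if some arm has $a_k<b_k$ and $D_k$ nowhere dense, exactly one arm is pulled infinitely often.*

*Proof.* Take full-support priors for which the generic conclusions of Proposition 5.2 and Lemma 5.3 hold. Let $M_{k,n}$ be the index of arm $k$ after $n$ pulls.

(i) If arm 2 were abandoned, its index would remain at a value above $a_2$. Arm 1 would be pulled forever, so $b_1=\liminf_nM_{1,n}>a_2$.

(ii) Let $w_t$ be the smaller of the two indices at date $t$. It is the index of the idle arm, which does not change during that period. Hence $w_t$ decreases to a limit $w$.

Suppose both arms are pulled infinitely often. Then every $M_{k,n}$ is a current index at some date, so $M_{k,n}\ge w$. Each arm is also idle at arbitrarily late dates, so $\liminf_nM_{k,n}\le w$. Therefore $\inf_nM_{k,n}=b_k=w$ for both arms. This contradicts $b_1\ne b_2$ in the first case and Lemma 5.3(ii) in the second. ■

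In particular, arm 1 is abandoned with probability one when $b_1<a_2$, even if it is the better arm. When $D_k=\Theta_k$ for both arms, we recover the conclusions of Feldman's Propositions 5.6 and 5.7.

Suppose next that each $D_k$ is either nowhere dense or all of $\Theta_k$, as in Examples 1, 2 and 4. Then perpetual switching has probability one if $a_1=b_1=a_2=b_2$, and probability zero otherwise.

## 6. CONCLUDING REMARKS

A single example of an inconsistent prior is easy to dismiss as contrived. Corollary 3.2 shows that, at a positive truth, such an example with full support is equivalent to generic inconsistency. Conversely, a restriction on parameters that makes a second category set of priors consistent makes every full-support prior consistent. Theorem 3.4 identifies those restrictions. For all others, something like Feldman's restriction on priors is unavoidable.

Two limitations should be recorded. First, the dichotomy needs an assumption such as the positivity of $\lambda$. If $\Theta$ consists of two densities that agree wherever $\lambda>0$, the posterior never moves.

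Second, Theorem 3.3 does not say which alternative holds when $J(G)=\kappa$ and $\{K\le\kappa\}$ has an interior point. Both can occur. Let $\Theta=\{q_1,q_2\}$, where $q_1\in\Lambda_+$ has $K(q_1)=\infty$ and $q_2\notin\Lambda_+$. Both singletons have $J=\kappa=\infty$, but $\{q_1\}$ is recurrent and $\{q_2\}$ is transient. This boundary case leaves no exception in Theorems 3.1, 3.4 and 3.5.

The proof of Theorem 3.1 uses the exchangeability of the observations. When the prior links the arms and sampling responds to beliefs, exchangeability is lost, and I do not know whether the dichotomy survives.

## Appendix

*Proof of PROPOSITION 3.7.* Let $f$ be a bounded Lipschitz function on $\Theta$, and let $\psi:Z^n\to[-1,1]$ be measurable. By (2.1), the function $q\mapsto f(q)\int\psi\,dq^n$ has bounded Lipschitz norm at most $(n+1)\|f\|_{BL}$. Taking the supremum over $\psi$ gives
$$\|m_n(f\mu)-m_n(f\mu')\|_1\le(n+1)\|f\|_{BL}\,\beta(\mu,\mu').\tag{A.1}$$

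A supremum of lower semicontinuous functions is lower semicontinuous, so we may assume that the family is finite. Let $(\lambda^{(l)},\mu^{(l)})\to(\lambda,\mu)$. The events depend on a fixed number of observations, so by (2.1) we may replace $\lambda^{(l)}$ with $\lambda$. Pass to a subsequence along which the probabilities tend to their limit inferior.

Choose Lipschitz functions $0\le f_{ij}\uparrow1_{G_i}$. By (A.1), along a further subsequence,
$$m_{n_i}(\mu^{(l)})\to m_{n_i}(\mu)\quad\text{and}\quad m_{n_i}(f_{ij}\mu^{(l)})\to m_{n_i}(f_{ij}\mu)\quad\text{a.e., for all }i,j.$$
Hence $\liminf_lm_{n_i}(\mu^{(l)}|_{G_i})\ge m_{n_i}(\mu|_{G_i})$ a.e.

Up to a null set, the event $\mu_{n_i}(G_i)>c_i$ is the event $m_{n_i}(\mu|_{G_i})>c_i\,m_{n_i}(\mu)$. At almost every point where it holds for $\mu$, it therefore holds for $\mu^{(l)}$ once $l$ is large. Fatou's lemma gives lower semicontinuity.

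The first of the three conditions says that $P_\lambda(\mu_n(G)>c_n\text{ for some }n\ge N)>1-1/j$ for all $N$ and $j$. This is a countable intersection of open conditions. The second is the intersection over $j$ of the first, with $c_n=1-1/j$. The third says that for every $j$ there is $n\ge j$ with $P_\lambda(\mu_n(G)>1-1/j)>1-1/j$. ■

## REFERENCES

Bariletto, N. and S. G. Walker. (2025). "On a Necessary Condition for Posterior Inconsistency." arXiv:2510.18126.

Barron, A. (1988). "The Exponential Convergence of Posterior Probabilities with Implications for Bayes Estimators of Density Functions." Technical Report, University of Illinois.

Barron, A., M. J. Schervish and L. Wasserman. (1999). "The Consistency of Posterior Distributions in Nonparametric Problems." *Annals of Statistics* 27, 536–561.

Berk, R. H. (1966). "Limiting Behavior of Posterior Distributions when the Model is Incorrect." *Annals of Mathematical Statistics* 37, 51–58.

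Dudley, R. M. (1989). "Real Analysis and Probability." Wadsworth & Brooks/Cole.

Feldman, M. (1990). "On the Generic Nonconvergence of Bayesian Actions and Beliefs." BEBR Faculty Working Paper 90-1659, University of Illinois.

Freedman, D. (1965). "On the Asymptotic Behavior of Bayes Estimates in the Discrete Case II." *Annals of Mathematical Statistics* 36, 454–456.

Gittins, J. and D. Jones. (1974). "A Dynamic Allocation Index for the Sequential Design of Experiments." In *Progress in Statistics*. Amsterdam, North-Holland.

Grünwald, P., R. de Heide and W. Koolen. (2024). "Safe Testing." *Journal of the Royal Statistical Society B* 86, 1091–1128.

Huttegger, S. M., S. Walsh and F. Zaffora Blando. (2025). "Schnorr Randomness and Effective Bayesian Consistency and Inconsistency." arXiv:2501.11210.

Kleijn, B. J. K. and Y. Y. Zhao. (2019). "Criteria for Posterior Consistency and Convergence at a Rate." *Electronic Journal of Statistics* 13. Cited from arXiv:1308.1263.

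Oxtoby, J. (1980). "Measure and Category." New York, Springer-Verlag.

Schwartz, L. (1965). "On Bayes Procedures." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 10–26.

Sion, M. (1958). "On General Minimax Theorems." *Pacific Journal of Mathematics* 8, 171–176.

Stinchcombe, M. B. (n.d.). "Some Genericity Analyses in Nonparametric Statistics." Working Paper, University of Texas at Austin.

Walker, S. (2004). "New Approaches to Bayesian Consistency." *Annals of Statistics* 32, 2028–2043.

Whittle, P. (1982). "Optimization Over Time," Volume I. New York, Wiley.
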